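# Product distribution learning with learned advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A balanced product distribution on $\{0,1\}^d$ can be learned within total variation distance $\varepsilon$ from $o(d/\varepsilon^2)$ samples, given advice that is close to its mean vector in $\ell_1$. The natural source of such advice is a model learned earlier, which has its own errors and its own sample cost. We determine how much of the saving survives when this is accounted for. Suppose that $T\le\exp(d^{1/7})$ distributions must be learned, and that their mean vectors have pairwise $\ell_1$ distances bounded by an arbitrary metric $\rho$ whose nonzero values are at least $\varepsilon$. The optimal total number of samples is $\Theta((T\sqrt d+dM)/\varepsilon^2)$, where $M$ is an explicit cut-packing functional of the rescaled metric. The lower bound holds for learners that know $\rho$ and sample in any order. It is matched by one online learner that knows nothing about $\rho$, and within polylogarithmic factors by a polynomial-time learner. For example, a distribution drifting by $\lambda\in[\varepsilon,\varepsilon\sqrt d]$ per step costs $\Theta(\lambda\sqrt d/\varepsilon^3)$ samples per step, which can be polynomially more than one step with exact advice. On a two-dimensional grid of distributions there is no such loss.

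## 1 Introduction

In distribution learning, one seeks a model close to the distribution that generated a sample. For product distributions on $\{0,1\}^d$, total variation (TV) error $\varepsilon$ costs $\Theta(d/\varepsilon^2)$ samples. Bhattacharyya, Choo, George John and Gouleakis [BCGG25], following their work on Gaussians [BCGG24], showed that an untrusted guess $\mathbf q$ for the mean vector $\mathbf p$ can reduce this cost. If the coordinates of $\mathbf p$ are bounded away from $0$ and $1$, and $\|\mathbf p-\mathbf q\|_1=\lambda\in[100\varepsilon,\varepsilon\sqrt d]$, the best tuning of their algorithm uses $\tilde O(d^{4/5}(\lambda/\varepsilon)^{2/5}/\varepsilon^2)$ samples. They also prove a lower bound of $\tilde\Omega(\lambda^2/\varepsilon^4)$.

They motivate advice by models learned from related datasets, or from earlier stages of an evolving process. Their guarantee, however, covers one step. An output with $\ell_2$ error $\varepsilon$ may have $\ell_1$ error $\varepsilon\sqrt d$, which is exactly where advice stops helping. So it is not clear how far the savings extend when the learner must produce its own advice.

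Estimation across related tasks has been studied in several forms. These include transfer to one target from $\ell_1$-close sources [LCL22], recovery of signals with sparse differences along a tree [RNR21], multi-task estimation under Euclidean closeness [DW23, BFM24], and density estimation under drift [MU23]. To our knowledge, no earlier work determines the sample complexity for a general pattern of $\ell_1$ distances.

In this work, the learner receives advice $\mathbf p_0=\mathbf q$ and must learn $T$ balanced product distributions, called *tasks*, with means $\mathbf p_1,\dots,\mathbf p_T$. As in [BCGG25], it must be correct whatever the means are. For a metric $\rho$ on $\{0,\dots,T\}$, let $n^*(\rho)$ be the least expected total number of samples it can guarantee when $\|\mathbf p_s-\mathbf p_t\|_1\le\rho(s,t)$ for all $s,t$.

Our main result determines $n^*(\rho)$ up to a constant factor, for $T\le\exp(d^{1/7})$ and every metric whose nonzero values are at least $\varepsilon$. Theorems 3.1 and 4.1 give
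$$
n^*(\rho)=\Theta\!\left(\frac{T\sqrt d+d\,M}{\varepsilon^2}\right),\qquad
M=\max_{\nu,\,m}\Big[\sum_{S\subseteq[T]}m_S\,\psi(\nu(S))-\nu([T])\Big].
$$
Here $\psi(x)=\sqrt{x\log(e+1/x)}$, and $\nu$ ranges over nonnegative measures on $[T]$. The weights $m_S\ge0$ must give the sets separating any two points $s,t\in\{0,\dots,T\}$ total weight at most $\min\{1,\rho(s,t)/(\varepsilon\sqrt d)\}$.

The lower bound lets the learner know $\rho$ and move freely between tasks. The upper bound is attained by a single learner that meets the tasks one at a time and is told nothing about $\rho$. That learner is not efficient. Theorem 3.6 gives a polynomial-time learner that loses a factor $O(\log^3 d\cdot\log(dT))$.

The table evaluates the formula when neighbouring tasks are at distance $\lambda\in[\varepsilon,\varepsilon\sqrt d]$, with $L=\log(e\varepsilon\sqrt d/\lambda)$ and $T\ge d^2$ (Lemma 4.4).

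| Pattern of distances | Samples per task, up to constants |
|---|---|
| Star centred at the advice (any $T\geq 1$) | $\sqrt d/\varepsilon^2+\lambda^2L/\varepsilon^4$ |
| Path (an evolving process) | $\lambda\sqrt d/\varepsilon^3$ |
| Two-dimensional grid | $\sqrt d/\varepsilon^2+\lambda^2L/\varepsilon^4$ |
| $4$-ary hierarchy, distances doubling at each level | $\sqrt d/\varepsilon^2+\lambda^2L^3/\varepsilon^4$ |

The first row with $T=1$ is the problem of [BCGG25]. Its two terms are the familiar costs of identity testing [CDKS17, DP17] and of estimation over an $\ell_1$ ball [DJ94]. The second row shows that this rate cannot be sustained over time. At $\lambda=\varepsilon d^{1/4}$, one step costs $\tilde\Theta(d^{1/2}/\varepsilon^2)$, but a long sequence costs $\Theta(d^{3/4}/\varepsilon^2)$ per step. On the grid, learned advice is as good as knowing a neighbour exactly. The last two metrics have the same covering numbers at every scale, up to constants, so those numbers do not determine the rate.

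### 1.1 Technical Overview

Two situations explain the formula. Suppose that task $t$ receives $\nu(t)\,d/\varepsilon^2$ samples.

1. **A private change.** A change in one coordinate of one task $t$ is hard to locate if its size is below $\frac{\varepsilon}{\sqrt d}\cdot\frac{\psi(\nu(t))}{\nu(t)}$.
2. **A shared change.** If all tasks in a set $S$ share the change, their samples can be pooled, and the threshold drops to $\frac{\varepsilon}{\sqrt d}\cdot\frac{\psi(\nu(S))}{\nu(S)}$. In return, the change uses the $\ell_1$ budget only of the pairs that $S$ separates.

An adversary who spends $m_S\,\varepsilon\sqrt d$ of budget on each set $S$ should therefore cause a $\nu$-average squared error of $\varepsilon^2\sum_S m_S\psi(\nu(S))/\nu([T])$. Our lower bound makes this precise. The first-order conditions for the maximizing $\nu$ show that every sample carries only $O(\varepsilon^2)$ information, so adaptive sampling does not help.

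For the upper bound we must show that, in an arbitrary metric, the adversary has no better strategy. We prove that $M$ controls the metric entropy of Lipschitz maps into $\ell_1^d$. We then build one short code that works for all metrics, and run exponential weights over it.

The entropy bound uses Ledoux's truncation proof [Led03] of the improved Sobolev inequality of [CDPX99]. Such inequalities were applied to estimation on the torus in [dALM21]. Our setting differs in two ways:

- A general metric has no heat semigroup or wavelet basis. We construct averaging operators from partitions, and charge their cost to a cut packing.
- The metric is shared among $d$ coordinates and many amplitude scales. Each scale gets its own pseudometric and partition, and the resulting cut packings add up without a logarithmic loss.

## 2 Preliminaries

Throughout, $\tau\in(0,1/4]$ is fixed, $d$ is sufficiently large, $0<\varepsilon\le1/20$, and $1\le T\le\exp(d^{1/7})$. Constants in upper bounds may depend on $\tau$. Write $X=\{0,\dots,T\}$ and $R=\varepsilon\sqrt d$. Let $\mathrm{Ber}(\mathbf p)$ be the product distribution with mean $\mathbf p$. The letter $\rho$ denotes a metric on $X$ with $\rho(s,t)\ge\varepsilon$ for $s\ne t$, and $\bar\rho=\min\{1,\rho/R\}$.

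**Definition 2.1 (Families and learners).** A *family* $\mathbf p$ consists of advice $\mathbf p_0\in[0,1]^d$ and means $\mathbf p_1,\dots,\mathbf p_T\in[\tau,1-\tau]^d$. It *obeys* $\rho$ if $\|\mathbf p_s-\mathbf p_t\|_1\le\rho(s,t)$ for all $s,t\in X$.

A learner knows $d,T,\varepsilon,\tau,\mathbf p_0$, adaptively requests samples from the $\mathrm{Ber}(\mathbf p_t)$, and outputs $\hat{\mathbf p}_1,\dots,\hat{\mathbf p}_T$. It is *valid* if, for every family and every $t$, we have $d_{\rm TV}(\mathrm{Ber}(\hat{\mathbf p}_t),\mathrm{Ber}(\mathbf p_t))\le\varepsilon$ with probability at least $2/3$. It is *online* if it finishes sampling task $t$ and outputs $\hat{\mathbf p}_t$ before starting task $t+1$.

The quantity $n^*(\rho)$ is the infimum, over valid learners, of the largest expected sample count on a family obeying $\rho$.

**Definition 2.2 (Cut packings).** A *cut packing* for a pseudometric $\ell$ on $X$ assigns weights $m_S\ge0$ to the nonempty sets $S\subseteq[T]$ so that
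$$\sum_S m_S\,|1_S(s)-1_S(t)|\le\ell(s,t)\qquad\text{for all }s,t\in X.$$
For a nonnegative measure $\nu$ on $[T]$ with total mass $|\nu|$, let
$$\Phi_\ell(\nu)=\max_m\sum_S m_S\psi(\nu(S)),\qquad M(\ell)=\max_\nu\big[\Phi_\ell(\nu)-|\nu|\big],$$
where $\psi(x)=\sqrt{x\log(e+1/x)}$ and $\psi(0)=0$.

The maxima exist because cut packings form a compact set and $\psi(x)=o(x)$ at infinity. Taking $s=0$ shows that $\sum_{S\ni t}m_S\le\ell(0,t)$. We write $B(v,r)$ for a closed ball of $\ell$.

**Proposition 2.3** ([Kon25, Theorem 1]; [BCGG25, Proposition 2.4]). *For $\mathbf x,\mathbf y\in[0,1]^d$, the TV distance between $\mathrm{Ber}(\mathbf x)$ and $\mathrm{Ber}(\mathbf y)$ is at least $0.17\min\{1,\|\mathbf x-\mathbf y\|_2\}$. If $\mathbf x,\mathbf y\in[\tau,1-\tau]^d$, it is at most $\|\mathbf x-\mathbf y\|_2/\sqrt\tau$.*

We test candidates with the standard unbiased estimator of squared distance.

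**Proposition 2.4.** *Let $Y_1,\dots,Y_n\sim\mathrm{Ber}(\mathbf x)$ be independent, with $n\ge2$. Let $\mathbf g\in\mathbb R^d$ and $\Delta=\|\mathbf g-\mathbf x\|_2$. Then*
$$U(\mathbf g)=\frac1{n(n-1)}\sum_{k\ne l}\langle Y_k-\mathbf g,Y_l-\mathbf g\rangle$$
*has mean $\Delta^2$ and variance at most $\Delta^2/n+d/n^2$.*

*Proof.* Expand around $\mathbf x$, and let $\Sigma\preceq I/4$ be the covariance of $Y_1$. The linear and quadratic parts are centred and uncorrelated. Their variances are $\frac4n(\mathbf x-\mathbf g)^\top\Sigma(\mathbf x-\mathbf g)$ and $\frac{2}{n(n-1)}\operatorname{tr}\Sigma^2$. ∎

Part (c) below is the moat packing used in network design [GW95].

**Proposition 2.5.**

*(a) The function $\psi$ is increasing, concave and subadditive, and $\frac13\le x\psi'(x)/\psi(x)\le\frac12$. Hence $a^{1/3}\psi(x)\le\psi(ax)\le a^{1/2}\psi(x)$ for $a\ge1$.*

*(b) For $K\ge1$, $\Phi_\ell(\nu)\le KM(\ell)+|\nu|/K$. If $\sum_j\ell_j\le C\ell$, then $\sum_j\Phi_{\ell_j}\le C\,\Phi_\ell$. In particular, $M$ is monotone.*

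*(c) Let $V\subseteq[T]$ have radii with $\ell(v,0)\ge r_v$ and $\ell(v,v')\ge r_v+r_{v'}$ for $v\ne v'$. Then*
$$\Phi_\ell(\nu)\ge\sum_{v\in V}\int_0^{r_v}\psi(\nu(B(v,u)))\,du.$$
*If the points of $V\cup\{0\}$ are pairwise at distance at least $r$, then $M(\ell)\ge|V|r^2/16$.*

*Proof.* (a) The function $x\log(e+1/x)$ is the perspective of a concave function. So it and its square root are concave, and subadditivity follows. With $z=1+1/(ex)$,
$$\frac{x\psi'(x)}{\psi(x)}=\frac12\Big(1-\frac{z-1}{z(1+\log z)}\Big).$$
The inner fraction lies in $[0,1/3]$, since $\log z+3/z\ge1+\log3>2$.

(b) By (a), $\Phi_\ell(\nu)\le K\Phi_\ell(\nu/K^2)\le K(M(\ell)+|\nu|/K^2)$. For the second claim, add the cut packings and divide by $C$.

(c) Give $B(v,u)$ weight $du$ for $0\le u<r_v$. The weight separating $s$ from $t$ is $\sum_v|g_v(s)-g_v(t)|$, where $g_v=(r_v-\ell(v,\cdot))_+$. These functions are $1$-Lipschitz and have disjoint supports. If at most one term is nonzero, the sum is at most $\ell(s,t)$. Otherwise it has the form $r_v+r_{v'}-\ell(v,s)-\ell(v',t)$, which is again at most $\ell(s,t)$. For the last claim, take $r_v=r/2$, put mass $r^2/16$ on each $v$, and use $\psi(x)\ge\sqrt x$. ∎

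## 3 Algorithm

This section proves the upper bound.

**Theorem 3.1.** *There is a valid online learner, WeighAndTest, that does not receive $\rho$ and has the following property. For every $\rho$ and every family obeying $\rho$, its expected number of samples is $O\big((T\sqrt d+dM(\bar\rho))/\varepsilon^2\big)$.*

The first step groups the tasks into cells of large mass, at a cost controlled by a cut packing. The centres are chosen by the usual filtering rule from facility location [LV92].

**Lemma 3.2 (Heavy cells).** *Let $\ell$ be a pseudometric on $X$, let $\nu$ be strictly positive on $[T]$, and let $\mu>0$. There is a partition of $X$ into cells with centres, one centre being $0$, such that every cell other than that of $0$ has mass at least $\mu$, and*
$$\frac{\psi(\mu)}{\mu}\sum_{t\in[T]}\nu(t)\,\ell(t,z(t))\le384\,\Phi_\ell(\nu).$$
*Here $z(t)$ is the centre of the cell of $t$.*

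*Proof.* Let $r_*(t)$ be the least $r$ such that $B(t,r)$ contains $0$ or has mass at least $\mu$. This function is $1$-Lipschitz.

**The partition.** Scan $X$ in nondecreasing order of $r_*$, starting with $0$. Make $t$ a centre if all earlier centres are at distance more than $2r_*(t)$ from it. Assign each point to a nearest centre, so that $\ell(t,z(t))\le2r_*(t)$. A centre $v$ is more than $2r_*(v)$ away from every other centre, so its cell contains $B(v,r_*(v))$. For $v\ne0$, this ball omits $0$ and hence has mass at least $\mu$.

**The cost.** For $t$ with $r_*(t)>0$, put $r_k=8^{-k}r_*(t)/2$. Let $k\ge1$ be least with $\nu(B(t,r_k))\ge64^{-k}\mu$; it exists because $\nu(t)>0$. Set $r(t)=r_k$. Then $\nu(B(t,8r(t)))<64^{1-k}\mu$, by minimality if $k>1$ and because $r_0<r_*(t)$ if $k=1$. Proposition 2.5(a) gives
$$
r(t)\,\psi\big(\nu(B(t,r(t)))\big)\ \ge\ \frac{r_*(t)}2\,64^{-k}\psi(\mu)\ \ge\ \frac{r_*(t)}{128}\,\frac{\psi(\mu)}\mu\,\nu\big(B(t,8r(t))\big).\tag{1}
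$$
Among the points with $r_*>0$, repeatedly pick an uncovered $v$ with the largest $r(v)$, and declare $B(v,8r(v))$ covered. The picked points satisfy the hypotheses of Proposition 2.5(c) with radii $2r(v)$. So the left sides of (1), summed over them, total at most $\Phi_\ell(\nu)$. On $B(v,8r(v))$ we have $r_*\le\frac32r_*(v)$. Hence $\frac{\psi(\mu)}\mu\sum_t\nu(t)r_*(t)\le192\,\Phi_\ell(\nu)$. ∎

Such a partition defines an *averaging operator* $P$. It replaces a function by its $\nu$-average on each cell, except that it gives zero on the cell of $0$. This operator contracts $L^1(\nu)$ and $L^\infty$. If $g(0)=0$, then
$$\|g-Pg\|_{L^1(\nu)}\le2\sum_t\nu(t)\,|g(t)-g(z(t))|.\tag{2}$$
The next lemma is a discrete form of Ledoux's truncation argument [Led03].

**Lemma 3.3.** *Let $P_0,P_1,\dots$ be averaging operators for $\nu$. Let $\theta_j=2^j\theta_0>0$ and $\chi_j(y)=\operatorname{sgn}(y)\min\{(|y|-\theta_j)_+,511\theta_j\}$. For every real function $g$,*
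$$
\|g\|_{L^2(\nu)}^2\le50\theta_0^2|\nu|+200\sum_{j\ge0}\Big[\theta_j\|\chi_j(g)-P_j\chi_j(g)\|_{L^1(\nu)}+\theta_j^2\,\nu(|P_jg|\ge\theta_j)\Big].
$$

*Proof.* Fix $j$ and write $g=g^-+\chi_j(g)+g^+$, where $|g^-|\le\theta_j$ and $|g^+|=(|g|-512\theta_j)_+$. Then
$$\chi_j(g)=\big(\chi_j(g)-P_j\chi_j(g)\big)+P_jg-P_jg^+-P_jg^-.$$
Where $|g|>5\theta_j$, the left side exceeds $4\theta_j$ in absolute value. Since $|P_jg^-|\le\theta_j$, one of the first three terms then exceeds $\theta_j$ in absolute value. By Markov's inequality, $\theta_j^2\nu(|g|>5\theta_j)$ is at most the $j$th bracket in the statement plus $\theta_j\|g^+\|_{L^1(\nu)}$.

Now sum over $j$, using
$$y^2\le25\theta_0^2+100\sum_j\theta_j^2\,1[|y|>5\theta_j],\qquad\sum_j\theta_j(|y|-512\theta_j)_+\le y^2/256.$$
The $g^+$ terms contribute less than $\frac12\|g\|^2_{L^2(\nu)}$, which we move to the left. ∎

Let $\mathcal F_\ell$ be the set of maps $f:X\to\mathbb R^d$ with $f_0=0$ and $\|f_s-f_t\|_1\le d\,\ell(s,t)$. Write $\|f\|_\nu^2=\sum_t\nu(t)\|f_t\|_2^2$.

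**Lemma 3.4 (Entropy of Lipschitz maps into $\ell_1$).** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every metric $\ell\le1$ on $X$ and every strictly positive probability measure $\pi$ on $[T]$, the set $\mathcal F_\ell$ is covered by $\exp\big(C_\eta(dM(\ell)+\log d)\big)$ balls of $\|\cdot\|_\pi$-radius $\eta\sqrt d$.*

*Proof.* Put $\theta_0=\eta/50$.

**A local bound.** We claim that the following holds for some $C_1=C_1(\eta)$ and all strictly positive $\nu$. If a finite set $\mathcal A\subseteq\mathcal F_\ell$ lies in a $\|\cdot\|_\nu$-ball of radius $r$, and its pairwise squared distances are at least
$$d\big(900\theta_0^2|\nu|+C_1\Phi_\ell(\nu)\big),\tag{3}$$
then $\log|\mathcal A|\le r^2+2$.

Draw $f$ uniformly from $\mathcal A$ and observe $Y_t=f_t+\zeta_t$ for $t\in[T]$, with independent $\zeta_t\sim N(0,I/\nu(t))$. Draw $f'$ afresh from the posterior given $Y$. Then $\zeta'=Y-f'$ has the same law as $\zeta$, and $h=f-f'$ equals $\zeta'-\zeta$ on $[T]$. Applying $\chi_j$ coordinatewise, define deterministic pseudometrics
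$$\ell_j(s,t)=\tfrac1d\,\mathbb E\|\chi_j(h_s)-\chi_j(h_t)\|_1.$$
Almost everywhere, at most nine of the $\chi_j$ have derivative $1$ and the rest have derivative $0$. Hence $\sum_j\ell_j\le18\ell$.

Let $P_j$ come from Lemma 3.2 applied to $\ell_j$ and $\mu_j=24(j+1)/\theta_j^2$. Since $\log(e+1/\mu_j)\ge c(\eta)(j+1)$, we have $\theta_j=O_\eta(\psi(\mu_j)/\mu_j)$. Apply Lemma 3.3 to each coordinate of $h$, sum, and take expectations.

By (2), Lemma 3.2 and Proposition 2.5(b), the $L^1$ terms total
$$O_\eta\Big(d\sum_j\Phi_{\ell_j}(\nu)\Big)=O_\eta\big(d\,\Phi_\ell(\nu)\big).$$
Each entry of $P_j\zeta$ and of $P_j\zeta'$ is a centred Gaussian of variance at most $1/\mu_j$. So an entry of $P_jh$ reaches $\theta_j$ in absolute value with probability at most $4e^{-\mu_j\theta_j^2/8}\le8^{-j}$. As $\sum_j8^{-j}\theta_j^2=2\theta_0^2$, we obtain, for suitable $C_1$,
$$\mathbb E\|h\|_\nu^2\le d\big(450\theta_0^2|\nu|+\tfrac12C_1\Phi_\ell(\nu)\big).$$
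By (3), $\Pr[f\ne f']\le1/2$. Fano's inequality gives $\frac12\log|\mathcal A|\le I(f;Y)+\log2\le r^2/2+\log2$, proving the claim.

**Summing over radii.** Let $K=\max\{1,4C_1/\eta^2\}$, $w_k=8^{-k}K^2M(\ell)$ and $\delta_k=2^k\eta\sqrt d$. By Proposition 2.5(a,b),
$$\frac{\Phi_\ell(w_k\pi)}{w_k}\le4^k\,\frac{\Phi_\ell(w_0\pi)}{w_0}\le\frac{2\cdot4^k}{K}.$$
Thus $\delta_k$-separation in $\|\cdot\|_\pi$ implies (3) for $\nu=w_k\pi$. The part of $\mathcal F_\ell$ in any ball of radius $\delta_{k+1}$ is therefore covered by $\exp(w_k\delta_{k+1}^2+2)$ balls of radius $\delta_k$. Here $w_k\delta_{k+1}^2=2^{2-k}\eta^2K^2dM(\ell)$. All of $\mathcal F_\ell$ lies in a ball of radius $d$, so multiplying these bounds over $0\le k\le\log_2(\sqrt d/\eta)$ finishes the proof. ∎

Next we remove the need to know the metric. For a family $\mathbf p$, put $D(s,t)=\|\mathbf p_s-\mathbf p_t\|_1/R$, and define a metric by
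$$\sigma_{\mathbf p}(s,t)=\min\{1,\max\{d^{-1/2},D(s,t)\}\}\qquad(s\ne t).$$
If $\mathbf p$ obeys $\rho$, then $\sigma_{\mathbf p}\le\bar\rho$.

Join $s$ and $t$ when $D(s,t)\le1$. The *anchor* $a_{\mathbf p}(t)$ is the least element of the component of $t$. By Proposition 2.5(c), there are at most $16M(\sigma_{\mathbf p})$ anchors other than $0$. We describe each task relative to its anchor, which avoids a factor $\log(1/\varepsilon)$.

**Lemma 3.5 (One code for all metrics).** *For each $\eta\in(0,1)$ there is a finite prefix-free code, depending only on $d,T,\varepsilon,\tau,\eta$, whose words each specify an anchor map $a$ and vectors $\mathbf c_1,\dots,\mathbf c_T\in\mathbb R^d$. For every family $\mathbf p$ and all $k_1,\dots,k_T\in[d]$, some word of length $O_\eta(T\sqrt d+dM(\sigma_{\mathbf p}))$ has $a=a_{\mathbf p}$ and*
$$\sum_tk_t\,\|\mathbf p_t-\mathbf p_{a(t)}-\mathbf c_t\|_2^2\le\eta^2\varepsilon^2\sum_tk_t.$$

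*Proof.* The word has four fields. The length of each is determined by the preceding ones.

**1. A sketch of the distances.** We use parity sketches in the style of [KOR00]. Fix $r=2^jd^{-1/2}$ with $0\le j\le\lceil\log_2\sqrt d\rceil$. On each of $d$ copies of $[0,1]$, place an independent Poisson process of rate $1/(2rR)$. Give $t$ the parity of the total number of points in the intervals $[0,\mathbf p_t(i)]$. The bits of $s$ and $t$ differ with probability $\frac12(1-e^{-D(s,t)/r})$.

By Hoeffding's inequality, some outcome of $O(\log(T+1))$ repetitions determines every $e^{-D(s,t)/r}$ within $0.1$. Record these bits for every $r$, using $O(T\log(T+1)\log d)$ bits in all.

Two families with the same sketch satisfy $\sigma_{\mathbf p'}\le4\sigma_{\mathbf p}$. Otherwise, for a violating pair, choose $r\in[\sigma_{\mathbf p},2\sigma_{\mathbf p})$. Then $D/r\le1$ and $D'/r>2$, which contradicts $e^{-1}-e^{-2}>0.2$.

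**2. A skeleton.** Extend the anchors to a maximal set $V$ with pairwise $D>1$. Again $|V|-1\le16M(\sigma_{\mathbf p})$. Choose $v(t)\in V$ with $D(t,v(t))\le1$. Within each component, $V$ is spanned by a tree rooted at the anchor whose edges have $D\le3$. Record $a_{\mathbf p}$, $v$, these trees and $(k_t)$, using $O(T\log(dT))$ bits.

**3. Rounded values on the skeleton.** Let $f_t=\frac{\sqrt d}\varepsilon(\mathbf p_t-\mathbf p_{a(t)})$, so that $\|f_s-f_t\|_1=d\,D(s,t)$ within a component. Record $\lfloor f_v\rfloor$ for $v\in V$. These vectors vanish at anchors, and across a tree edge they change by an integer vector of $\ell_1$ norm at most $4d$. This takes $O(d(|V|-1))$ bits.

**4. An element of a cover.** Let $\mathcal U$ be the set of maps $f'$ arising from families $\mathbf p'$ with the same first three fields. Put $h=f'-f$. Passing through $v(t)$ shows that $\|h_t\|_1\le3d$.

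If $\sigma_{\mathbf p}(s,t)<1/4$, then $s$ and $t$ share an anchor, and the sketch gives $\|h_s-h_t\|_1\le5d\,\sigma_{\mathbf p}(s,t)$. Otherwise $\|h_s-h_t\|_1\le6d\le24d\,\sigma_{\mathbf p}(s,t)$. Hence $\mathcal U\subseteq f+24\mathcal F_{\sigma_{\mathbf p}}$.

For $\pi\propto(k_t)$, fix in advance a smallest cover of $\mathcal U$ by $\|\cdot\|_\pi$-balls of radius $\eta\sqrt d$. Record a ball containing $f$, and let $\mathbf c$ be $\varepsilon/\sqrt d$ times its centre. By Lemma 3.4 with $\eta/24$, this takes $O_\eta(dM(\sigma_{\mathbf p})+\log d)$ bits. ∎

The learner runs exponential weights over a cover, as in [YB99], with the sleeping-expert update of [FSSW97]. Set
$$\alpha=\varepsilon\sqrt\tau/5,\qquad\eta=\sqrt\tau/70,\qquad b=\lceil10\sqrt d/\alpha^2\rceil.$$
An *expert* $\omega$ is a word of the code together with a vector $\mathbf y_s\in\mathbb Z^d$ for each of its anchors $s\ne0$, where $\|\mathbf y_s\|_\infty\le\lceil\sqrt d/(\eta\varepsilon)\rceil$. Its initial weight is
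$$w_0(\omega)=2^{-\text{length}}\prod_s3^{-d}2^{-\|\mathbf y_s\|_1}.$$
These weights sum to at most $1$. An expert is *asleep* on its anchors. On any other task $t$ it is *awake* and predicts
$$\mathbf g_\omega=\hat{\mathbf p}_{a(t)}+\tfrac{\eta\varepsilon}{\sqrt d}\,\mathbf y_{a(t)}+\mathbf c_t,$$
where $\hat{\mathbf p}_0=\mathbf p_0$ and $\mathbf y_0=0$. The word of a constant family gives an expert that is always awake.

> **Algorithm 1: WeighAndTest.** For $t=1,\dots,T$:
>
> 1. For rounds $k=0,1,\dots,\lceil\log_2\sqrt d\rceil$:
>    - Draw $2^kb$ *training* samples from task $t$, one per step. After each sample $Y$, multiply every awake weight by $\exp(-\|\mathbf g_\omega-Y\|_2^2)$. Then rescale the awake weights to restore their previous total.
>    - Choose one step of this round uniformly. Draw an awake expert in proportion to the weights just before that step, and let $\mathbf g$ be its prediction.
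>    - Compute $U(\mathbf g)$ from $2^kb$ fresh samples. If $U(\mathbf g)\le2\alpha^2$, accept $\mathbf g$ and go to line 3.
> 2. If no round accepted, let $\mathbf g$ be the mean of $\lceil d/\alpha^2\rceil$ fresh samples.
> 3. Clip $\mathbf g$ to $[\tau,1-\tau]^d$ and output it as $\hat{\mathbf p}_t$.

*Proof of Theorem 3.1.*

**Correctness.** Consider a candidate at distance $\Delta$ from $\mathbf p_t$ in round $k$, and let $n=2^kb$. We use Proposition 2.4 and Chebyshev's inequality. If $\Delta\le\alpha$, the candidate is rejected with probability at most $1/8$. If $\Delta\ge2\alpha$, then
$$\Delta^2\Pr[\text{accept}]\le\frac4n+\frac d{n^2\alpha^2}\le2^{-k}\alpha^2.$$
The empirical mean in line 2 has expected squared error at most $\alpha^2/4$. Hence
$$\mathbb E\|\hat{\mathbf p}_t-\mathbf p_t\|_2^2\le4\alpha^2+2\alpha^2+\alpha^2/4\le7\alpha^2.\tag{4}$$
By Proposition 2.3 and Markov's inequality, the failure probability is at most $7/25$.

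**Progress of the weights.** Let $\sum'$ denote summation over the training steps of the tasks that are not anchors of $\mathbf p$. At such a step, let $\bar w$ be the normalized awake weights, and define
$$\Delta_\omega=\|\mathbf g_\omega-\mathbf p_t\|_2,\qquad\Lambda_\omega=\|\mathbf g_\omega-Y\|_2^2-\|\mathbf p_t-Y\|_2^2,$$
$$Z=\sum_\omega\bar w(\omega)e^{-\Lambda_\omega},\qquad\beta=\bar w\{\omega:\Delta_\omega>\alpha\}.$$
The step multiplies an awake weight by $e^{-\Lambda_\omega}/Z$, and weights never exceed $1$. So every expert with anchor map $a_{\mathbf p}$ satisfies
$$\textstyle\sum'(-\log Z)\le\log(1/w_0(\omega))+\sum'\Lambda_\omega.\tag{5}$$

Since $\Lambda_\omega=\Delta_\omega^2-2\langle\mathbf g_\omega-\mathbf p_t,Y-\mathbf p_t\rangle$, Hoeffding's lemma gives, conditionally on the past,
$$\mathbb E\,e^{-\Lambda_\omega}\le e^{-\Delta_\omega^2/2},\qquad\mathbb E\,e^{\Lambda_\omega-3\Delta_\omega^2/2}\le1.$$
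The first inequality yields the conditional bound $\mathbb E[-\log Z]\ge1-\mathbb EZ\ge\alpha^2\beta/4$. The second shows that
$$\textstyle W=\sum_\omega w_0(\omega)\exp\big(\sum'(\Lambda_\omega-\frac32\Delta_\omega^2)\big),$$
summed over experts with anchor map $a_{\mathbf p}$, has $\mathbb EW\le1$. Each of these experts satisfies $\sum'\Lambda_\omega\le\frac32\sum'\Delta_\omega^2+\log(1/w_0(\omega))+\log W$. Combine this with (5) and $\mathbb E\log W\le0$. For any such expert $\omega^*$, even one chosen after the run,
$$\textstyle\frac{\alpha^2}4\,\mathbb E\sum'\beta\le\mathbb E\big[2\log(1/w_0(\omega^*))+\frac32\sum'\Delta_{\omega^*}^2\big].\tag{6}$$

Let task $t$ use $k_tb$ training samples, so that $1\le k_t\le4\sqrt d$. Put $N=b\sum_tk_t$ and $H=T\sqrt d+dM(\sigma_{\mathbf p})$. Take for $\omega^*$ the word of Lemma 3.5 for $\mathbf p$ and $(k_t)$, with $\mathbf y_s$ the rounding of $\frac{\sqrt d}{\eta\varepsilon}(\mathbf p_s-\hat{\mathbf p}_s)$. Rounding adds at most $\eta\varepsilon$ to each prediction error, so $\sum'\Delta_{\omega^*}^2\le4\eta^2\varepsilon^2N$. By (4), $\mathbb E\|\mathbf y_s\|_1=O(d)$, and hence $\mathbb E\log(1/w_0(\omega^*))=O(H)$. As $48\eta^2\varepsilon^2\le\alpha^2/4$, inequality (6) becomes
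$$\textstyle2\,\mathbb E\sum'\beta\le O(H/\varepsilon^2)+\frac14\mathbb EN.\tag{7}$$

**Sample complexity.** Given its training samples, a round rejects with probability at most $1/8$ plus the average of $\beta$ over its steps. Only then is there a next round, which is twice as long. Counting first rounds and anchor tasks separately,
$$\textstyle\mathbb EN\le Tb+16M(\sigma_{\mathbf p})\cdot4\sqrt d\,b+2\,\mathbb E\sum'\beta+\frac14\mathbb EN.$$
With (7), this gives $\mathbb EN=O(H/\varepsilon^2)$. The tests and line 2 use at most $2N$ further samples. Finally, $M(\sigma_{\mathbf p})\le M(\bar\rho)$. ∎

A much simpler learner comes within polylogarithmic factors. It stores only its earlier outputs and tries each of them as advice.

**Theorem 3.6.** *For every $\delta\in(0,1/3]$ there is an online learner, running in time polynomial in $d,T,1/\varepsilon$ and $\log(1/\delta)$, with the following guarantee. On every family, with probability at least $1-\delta$, all $T$ outputs have TV error at most $\varepsilon$, and the number of samples is*
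$$O\Big(\log^3d\cdot\log\frac{dT}\delta\cdot\frac{T\sqrt d+dM(\bar\rho)}{\varepsilon^2}\Big)$$
*for every $\rho$ that the family obeys.*

*Proof.* For a large constant $C$, set
$$J=\lceil\log_2\sqrt d\rceil,\quad Q=\log\frac{dT}\delta,\quad\gamma=\frac{\alpha^2}{2J},\quad n_j=2^j\Big\lceil\frac{CQJ\sqrt d}{\alpha^2}\Big\rceil,\quad\beta_j=\sqrt{2Q/n_j}.$$

**The learner.** On task $t$, go through levels $j=0,\dots,J$. At level $j$, compute the mean $\bar Y$ of $n_j$ fresh samples. If $j=J$, output $\bar Y$ clipped to $[\tau,1-\tau]^d$.

Otherwise, for each $s<t$, form $\mathbf g_s$ by clipping $\hat{\mathbf p}_s$ coordinatewise to $\bar Y\pm\beta_j$ and then to $[\tau,1-\tau]$. Split $n_j$ further samples into $\Theta(Q)$ equal groups. If some $\mathbf g_s$ has median value of $U(\mathbf g_s)$ at most $\alpha^2-(j+\frac14)\gamma$, output it. If none does, move to the next level.

**Correctness.** By Hoeffding's inequality, Proposition 2.4 and a union bound, the following hold throughout with probability at least $1-\delta$:

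- $\|\bar Y-\mathbf p_t\|_\infty\le\beta_j$;
- candidates with squared error at most $\alpha^2-(j+\frac12)\gamma$ pass the test;
- candidates with squared error above $\alpha^2-j\gamma$ fail it.

For the last two items, Chebyshev's inequality requires groups of size $\Omega(\sqrt d/\gamma+\alpha^2/\gamma^2)$, which we have because $J\le\sqrt d$. Also $d\beta_J^2\le\alpha^2/2$. So a task that stops at level $j$ has squared error at most $\alpha^2-j\gamma$, and Proposition 2.3 applies.

**Sample complexity.** Each coordinate of $\mathbf g_s-\mathbf p_t$ is at most $\min\{2\beta_j,x+y\}$ in absolute value, where $x=|\hat{\mathbf p}_s(i)-\mathbf p_s(i)|$ and $y=|\mathbf p_s(i)-\mathbf p_t(i)|$. Since $\min\{2\beta_j,x+y\}^2\le x^2+4\beta_jy$,
$$\|\mathbf g_s-\mathbf p_t\|_2^2\le\|\hat{\mathbf p}_s-\mathbf p_s\|_2^2+4\beta_j\|\mathbf p_s-\mathbf p_t\|_1.$$
Let $V_j$ be the set of tasks that go beyond level $j$. Take $s<t$ in $V_j\cup\{0\}$. Then $\hat{\mathbf p}_s$ has squared error at most $\alpha^2-(j+1)\gamma$, yet $\mathbf g_s$ failed at level $j$ of task $t$. Hence $\|\mathbf p_s-\mathbf p_t\|_1>\gamma/(8\beta_j)$. Proposition 2.5(c) gives
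$$n_{j+1}|V_j|\le16M(\bar\rho)\,n_{j+1}\max\Big\{1,\frac{64\beta_j^2R^2}{\gamma^2}\Big\}=O\Big(\frac{QJ^2dM(\bar\rho)}{\varepsilon^2}\Big).$$
The total number of samples is at most $2Tn_0+2\sum_{j<J}n_{j+1}|V_j|$, as required. ∎

## 4 Lower Bounds

We now show that Theorem 3.1 cannot be improved for any metric, even by a learner designed for that metric.

**Theorem 4.1.** *For every $\rho$, $\;n^*(\rho)=\Omega\big((T\sqrt d+dM(\bar\rho))/\varepsilon^2\big)$.*

The theorem follows from the next two lemmas. In both, the advice is $\mathbf u=(\frac12,\dots,\frac12)$ and all means lie in $[\frac14,\frac34]^d$. The first applies the identity testing bound of [CDKS17, DP17] to each task.

**Lemma 4.2 (Every task must be checked).** *On the family with $\mathbf p_t=\mathbf u$ for all $t$, a valid learner draws $\Omega(\sqrt d/\varepsilon^2)$ samples from each task in expectation.*

*Proof.* Fix $t$, and let $n$ be the integer part of $12$ times this expectation. Consider the event that the learner draws at most $n$ samples from task $t$ and that its output for $t$ is within TV distance $\varepsilon$ of $\mathrm{Ber}(\mathbf u)$. Its probability is at least $2/3-1/12$.

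Now replace $\mathbf p_t$ by $\mathbf u+a\mathbf z$, where $a=12\varepsilon/\sqrt d$ and $\mathbf z$ is uniform in $\{\pm1\}^d$. By Proposition 2.3 and validity, the event has probability at most $1/3$. So the two laws of the first $n$ samples from task $t$ are at TV distance at least $1/4$. Their $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E_{\mathbf z,\mathbf z'}\prod_i(1+4a^2z_iz_i')^n\le\cosh(4a^2n)^d\le e^{8a^4n^2d}.$$
This forces $n=\Omega(\sqrt d/\varepsilon^2)$. ∎

**Lemma 4.3 (Shared changes must be located).** *There is an absolute constant $K$ such that, if $M(\bar\rho)\ge2K^2T/\sqrt d$, then $n^*(\rho)=\Omega(dM(\bar\rho)/\varepsilon^2)$. This holds even if correctness is required only on families obeying $\rho$.*

*Proof.* Let $x_0=e^{-80}$, let $K=\max\{2\psi(x_0)/x_0,\,1080^2\}$, and write $M=M(\bar\rho)$.

**Choosing the cuts.** Let $(\nu,m)$ maximize $\sum_Sm_S\psi(\nu(S))-K|\nu|$ over cut packings for $\bar\rho$ and measures with $\nu(t)\ge d^{-1/2}$ for all $t$. If $\nu_0$ attains $M$, the choice $\nu_0/K^2+d^{-1/2}$ shows that the maximum is at least $M/K-KT/\sqrt d\ge M/(2K)$.

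Put $a_S=\psi(\nu(S))/\nu(S)$. Increasing $\nu(t)$ is always feasible, so $\sum_{S\ni t}m_S\psi'(\nu(S))\le K$. By Proposition 2.5(a) and $\bar\rho\le1$, every $t$ satisfies
$$\sum_{S\ni t}m_Sa_S\le3K,\qquad\sum_{S\ni t}m_S\le1.\tag{8}$$
By the second inequality, sets with $\nu(S)>x_0$ contribute at most $|\nu|\psi(x_0)/x_0\le K|\nu|/2$ to the objective. Discard them, along with the sets of weight zero. From now on $S$ ranges over the remaining sets, and
$$\Psi:=\sum_Sm_S\psi(\nu(S))\ge\frac{K|\nu|}2+\frac M{2K}.\tag{9}$$
Put $L_S=\log(e+1/\nu(S))$. Since $d^{-1/2}\le\nu(S)\le x_0$,
$$a_S^2\,\nu(S)=L_S\ge80,\qquad e^{L_S/2}\le a_S\le d^{1/4}\sqrt{\log d}.\tag{10}$$

**The random family.** For each $S$ and $i\in[d]$, independently let $\xi_{S,i}$ be a uniform sign with probability $\pi_S=m_S/(2a_S)$, and zero otherwise. Define
$$f_t(i)=\sum_{S\ni t}a_S\,\xi_{S,i},\qquad F_t(i)=\sum_{S\ni t}a_S\,|\xi_{S,i}|.$$
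By (8), $\mathbb EF_t(i)\le1/2$ and $\mathbb EF_t(i)^2\le2K$. Let $G$ be the event that, for all $s,t\in X$,
$$\|f_s-f_t\|_1\le d\,\bar\rho(s,t),\qquad\|F_t\|_\infty\le d^{5/12},\qquad\|F_t\|_2^2\le4Kd.$$

A sum of independent variables in $[0,B]$ with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/(3B)}$. We apply this to three sums:

- the sum of $a_S|\xi_{S,i}|$ over all $i$ and all $S$ separating $s$ from $t$, with $\mu=d\bar\rho(s,t)/2\ge\sqrt d/2$;
- $F_t(i)$, with $\mu=d^{5/12}/2$;
- $\sum_i\min\{F_t(i),d^{5/12}\}^2$, with $\mu=2Kd$.

By (10), each failure probability is $\exp(-\Omega(d^{1/6}/\sqrt{\log d}))$. As $\log T\le d^{1/7}$, we get $\Pr[G^c]=o(1)$.

On $G$, set $\mathbf p_t=\mathbf u+\frac\varepsilon{\sqrt d}f_t$. Off $G$, set $\mathbf p_t=\mathbf u$. The family always obeys $\rho$ and lies in $[\frac14,\frac34]^d$.

**Each sample carries little information.** Let $\mathcal T$ be the learner's transcript, including its coins, and let $N$ be its sample count. For every realization and every $t$,
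$$d_{\rm KL}\big(\mathrm{Ber}(\mathbf p_t)\,\|\,\mathrm{Ber}(\mathbf u)\big)\le4\|\mathbf p_t-\mathbf u\|_2^2\le16K\varepsilon^2.$$
Compare $\mathcal T$ with the transcript on the constant family $\mathbf u$. The chain rule gives
$$I(\xi;\mathcal T)\le16K\varepsilon^2\,\mathbb EN.\tag{11}$$

**A correct learner detects many changes.** Let $\hat f_t$ be the Euclidean projection of $\frac{\sqrt d}\varepsilon(\hat{\mathbf p}_t-\mathbf u)$ onto the $\ell_1$ ball of radius $d$. Let $E_t$ be the event that $G$ holds and the output for task $t$ is correct. On $E_t$ that ball contains $f_t$, so Proposition 2.3 gives $\|\hat f_t-f_t\|_2\le6\sqrt d$. For $t\in S$,
$$
1\big[|\hat f_t(i)|\ge a_S/2\big]\ \ge\ 1\big[|f_t(i)|\ge a_S\big]-1[E_t^c]-1[E_t]\,\frac{2|\hat f_t(i)-f_t(i)|}{a_S}.\tag{12}
$$
Fix $t$. Multiply (12) by $a_S^2|\xi_{S,i}|$, sum over $i$ and $S\ni t$, and take expectations. Let $A_t=\sum_{i}\sum_{S\ni t}a_S^2|\xi_{S,i}|$. The three terms on the right are bounded as follows.

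- The first contributes at least $\mathbb EA_t/2$. Indeed, given $\xi_{S,i}=\pm1$, the rest of $f_t(i)$ is symmetric.
- The second removes at most $\mathbb EA_t/3+\mathbb E[A_t1_{G^c}]\le\mathbb EA_t/3+d$. Here we use correctness for each fixed $\xi$ in $G$, then Cauchy–Schwarz with $\mathbb EA_t^2=O(K^2d^2)$, which follows from (8) and (10).
- The third removes at most $12\sqrt d\;\mathbb E\|F_t\|_2\le17\sqrt K\,d$.

Define a function of the transcript,
$$W_{S,i}=\frac1{\nu(S)}\sum_{t\in S}\nu(t)\,1\big[|\hat f_t(i)|\ge a_S/2\big]\in[0,1].$$
Sum the preceding bounds with weights $\nu(t)$. Since $\sum_t\nu(t)\mathbb EA_t=d\Psi/2$, we obtain from (9) and (10) that
$$\sum_{S,i}L_S\,\mathbb E\big[|\xi_{S,i}|W_{S,i}\big]\ge\frac{d\Psi}{12}-18\sqrt K\,d|\nu|\ge\frac{d\Psi}{20}.\tag{13}$$

**Detection requires information.** Because $\|\hat f_t\|_1\le d$, we always have $\sum_iW_{S,i}\le2d/a_S$. The information $I(|\xi_{S,i}|;\mathcal T)$ is at least $\pi_S$ times the KL divergence of the law of $\mathcal T$ given $\xi_{S,i}\ne0$ from its unconditional law. Apply the Donsker–Varadhan inequality with the function $\frac12L_SW_{S,i}$. By convexity and (10),
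$$\log\mathbb E\,e^{L_SW_{S,i}/2}\le(e^{L_S/2}-1)\,\mathbb EW_{S,i}\le a_S\,\mathbb EW_{S,i}.$$
Therefore
$$I(|\xi_{S,i}|;\mathcal T)\ge\tfrac12L_S\,\mathbb E\big[|\xi_{S,i}|W_{S,i}\big]-\pi_Sa_S\,\mathbb EW_{S,i}.$$
The $\xi_{S,i}$ are independent, so these informations sum to at most $I(\xi;\mathcal T)$. Also $2\pi_S=m_S\psi(\nu(S))/L_S$. With (13) and $L_S\ge80$,
$$I(\xi;\mathcal T)\ge\frac{d\Psi}{40}-2d\sum_S\pi_S\ge\frac{d\Psi}{80}.$$
Together with (9) and (11), this gives $\mathbb EN=\Omega(dM/\varepsilon^2)$. ∎

It remains to compute $M$ for the table in the introduction.

**Lemma 4.4.** *Let $\lambda\in[\varepsilon,R]$, $\kappa=\lambda/R$ and $L=\log(e/\kappa)$. In (b)–(d), assume $T\ge d^2$.*

*(a) **Star.** If $\rho(0,t)=\lambda$ and all other distances are $2\lambda$, then $M(\bar\rho)=\Theta(T\kappa^2L)$.*

*(b) **Path.** If $\rho(s,t)=\lambda|s-t|$, then $M(\bar\rho)=\Theta(T\kappa)$.*

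*(c) **Grid.** If $X$ is a $k\times k$ grid and $\rho$ is $\lambda$ times the graph distance, then $M(\bar\rho)=\Theta(T\kappa^2L)$.*

*(d) **Hierarchy.** Let the tasks be the leaves of a complete $4$-ary tree of height $h$. Let $\rho(s,t)=2^{j-1}\lambda$ when the lowest common ancestor has height $j$, and let $\rho(0,t)=2^h\lambda$. Then $M(\bar\rho)=\Theta(T\kappa^2L^3)$.*

*Proof.* Write $\Phi=\Phi_{\bar\rho}$, $M=M(\bar\rho)$ and $\bar\nu=|\nu|/T$. Let $\varphi(y)=\max_x[y\psi(x)-x]$. This lies between the solutions $x$ of $x/\log(e+1/x)=y^2/4$ and of $x/\log(e+1/x)=y^2$. Hence $\varphi(y)=\Theta(y^2\log(e+1/y))$.

(a) Singletons of weight $\kappa/2$ give $M\ge T\varphi(\kappa/2)$. Subadditivity gives $\Phi(\nu)\le\kappa\sum_t\psi(\nu(t))$, so $M\le T\varphi(\kappa)$.

(b) For the lower bound, apply Proposition 2.5(c) to the multiples of $\lceil1/\kappa\rceil$. For the upper bound, each nonempty $S\subseteq[T]$ separates two consecutive points, so $\sum_Sm_S\le T\kappa$. Since $\psi(x)\le1+x$ and $\sum_{S\ni t}m_S\le1$, we get $\Phi(\nu)\le T\kappa+|\nu|$.

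(c) Singletons again give the lower bound. For the upper bound we use an isoperimetric inequality weighted by a maximal function, in the spirit of [FPW00]. View the grid inside $\mathbb Z^2$. Let $\nu^*(t)$ be the largest average of $\nu$ over a square centred at $t$. The Hardy–Littlewood inequality $\#\{\nu^*>y\}\le9|\nu|/y$ bounds the $i$th largest value of $\nu^*$ by $9|\nu|/i$. So for $A\subseteq[T]$,
$$\sum_{t\in A}\psi(\nu^*(t))\le\sum_{i\le|A|}\sqrt{9T/i}\;\psi(\bar\nu)\le6\sqrt{T|A|}\;\psi(\bar\nu).\tag{14}$$

Let $\partial S$ be the set of points of $S$ that have a $\mathbb Z^2$-neighbour outside $S$. Suppose that a connected component $S'$ of $S$ has a bounding box whose longer side has $r$ points. Then $S'$ contains at least $r$ points of $\partial S$, one in each row or in each column. At each of them $\nu^*\ge\nu(S')/(4r^2)$. By Proposition 2.5(a),
$$\psi(\nu(S))\le2\sum_{t\in\partial S}\psi(\nu^*(t)).$$
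The sets with $t\in\partial S$ have total weight at most $4\kappa$ if $t$ is interior to the grid. They have total weight at most $1$ if $t$ is one of the at most $4k$ border points. Since $k\ge d\ge\kappa^{-2}$, inequality (14) gives $\Phi(\nu)\le C\kappa T\psi(\bar\nu)$. Hence $M\le T\varphi(C\kappa)$.

(d) Let $J=\lfloor\log_2(1/\kappa)\rfloor$. Giving weight $2^j\kappa/4$ to the leaf set of every node of height $j\le J$ defines a cut packing. Put mass $x=c\kappa^2L^3$ on each task, with $c\le1$. Then
$$\Phi(\nu)\ge\frac{T\kappa\sqrt x}4\sum_{j\le J/2}\sqrt{\log(e+4^{-j}/x)}=\Omega\big(T\kappa L^{3/2}\sqrt x\big),$$
because $4^{-j}/x\ge1/(\kappa L^3)$ in this range. For a small constant $c$ this exceeds $2Tx$, so $M\ge Tx$.

For the upper bound, choose a representative leaf below each node of height $j\le J$. Link it to the representative of the parent if $j<J$, and to $0$ if $j=J$. The link has $\bar\rho$-length at most $2^{j+1}\kappa$. Every $t\in S$ lies below a node whose link is separated by $S$. Subadditivity and then Jensen's inequality give
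$$\Phi(\nu)\le\sum_{j\le J}2^{j+1}\kappa\cdot T4^{-j}\,\psi(4^j\bar\nu)\le2(J+1)\kappa T\psi(\bar\nu).$$
Thus $M\le T\varphi(2(J+1)\kappa)=O(T\kappa^2L^3)$. ∎

## 5 Conclusion

We have determined, up to a constant factor, the total cost of learning balanced product distributions that serve as advice for one another. It is the cost of checking each task plus a cut-packing functional of the $\ell_1$ distances between tasks. Neither knowledge of these distances nor freedom to revisit tasks helps by more than a constant. The one-step savings persist in full on a grid, shrink by logarithmic factors in a hierarchy, and can shrink polynomially along a path.

Two questions remain. The optimal learner is inefficient, and we do not know whether a polynomial-time learner must lose logarithmic factors. We have also treated the balancedness parameter as a constant, and the right functional as $\tau\to0$ is open.
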